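# The Price of Market Selection in Metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In facility location with market selection, the demand points are grouped into markets, and each market is either served in full or rejected at the loss of its revenue. The threshold framework of Levi, Geunes, Romeijn and Shmoys handles this model and inventory models in the same way. It loses a factor $e/(e-1)\approx1.582$ on opening costs and lost revenue even if the model without markets is rounded with no loss. We ask whether this factor is inherent. For the lot-sizing LP it is, but for metric facility location the right constant is $4/3$. We give an algorithm that, in every metric, loses $4/3$ on opening costs and lost revenue and $12$ on connection costs. On ultrametrics we obtain a $4/3$-approximation. No constant factor on connection costs allows $4/3$ to be lowered: the LP has a matching gap, and doing better is NP-hard under the Unique Games Conjecture. The same construction gives a randomized $1.57$-approximation for general metrics, where the best published ratio is $2$. The algorithms extend to submodular penalties.

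## 1 Introduction

A supplier who signs a contract with a retail chain must serve all of its stores. Whether the contract pays depends on which warehouses are open, and this depends on the other contracts. Levi, Geunes, Romeijn and Shmoys [11] introduced models with *market selection* to capture such decisions. They showed that an LP-based $\alpha$-approximation for an inventory or facility location model yields a $1/(1-e^{-1/\alpha})$-approximation for its market selection variant.

Their method draws a threshold $\theta$ uniformly from an interval $(\theta_0,1]$. It selects the markets that the LP serves to extent at least $\theta$, and divides the fractional openings by $\theta$. Balancing opening costs against lost revenue requires $\int_{\theta_0}^1d\theta/\theta\le1$. So the guarantee is $e/(e-1)$ even when $\alpha=1$. This factor is the price that the framework pays for selection alone.

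The argument never uses the triangle inequality, and it charges the same price to lot-sizing and to metric facility location. We ask whether the two models really have the same price, and we show that they do not.

**The model.** We are given facilities $i\in\mathcal F$ with opening costs $f_i\ge0$, and unit demand points $j\in\mathcal D$. They lie in a metric $c$, and several may share a location. The demand points are partitioned into markets. Market $k$ has revenue $r_k\ge 0$, and $k(j)$ is the market of $j$. A solution selects some markets, opens some facilities, and connects every demand point of every selected market to an open facility. Its cost is the sum of the *lost revenue* of the rejected markets, the *opening cost* and the *connection cost*. In the more general model with *submodular penalties*, any set of demand points may be rejected, at a cost given by a monotone submodular function $\pi$ with $\pi(\emptyset)=0$.

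**Related literature.** The ratio obtained for this model in [11] is $2.075$; see also the journal version [5]. Markets with one demand point were studied by Charikar, Khuller, Mount and Narasimhan [3], and submodular penalties by Hayrapetyan, Swamy and Tardos [8]. Li, Du, Xiu and Xu [13] gave a $2$-approximation for submodular penalties. To our knowledge this is the best published ratio, for market selection as well. Lot-sizing with market selection is NP-hard [17].

Without markets, no ratio below $1.463$ is possible under standard assumptions [6]. This bound has recently been attained, through OpenAI's analysis [14] of the iterative rounding of Byrka et al. and the work of Hajiaghayi, Mahdian and Mirrokni [7]. With $\alpha=1.463$, the framework of [11] gives about $2.02$. The rounding in [7] loses nothing on opening costs and $1+2/e$ on connection costs, and we use it as a black box.

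We also use the clustered rounding of Chudak and Shmoys [4] with a random filtering level, as in Sviridenko [16]. Its analysis in Lemmas 5 and 7 is that of Byrka and Aardal [1] and Li [12], adapted to partially served demand points. Half-integral solutions built on separated balls go back to Charikar, Guha, Tardos and Shmoys [2].

**Our techniques and results.** We keep the random threshold of [11], an idea credited there to Goemans, and replace the scaling. Over the thresholds $\theta\in(\eta,2\eta]$, scaling spends $\ln2$ times the fractional opening cost. We show that in a metric it is enough to spend $1/2$. Two such ranges cover $(1/4,1]$, which gives the factor $4/3$.

The construction reserves disjoint *cores* of fractional opening $\eta$ and keeps each half open throughout the range. The remaining fractional opening waits in queues at the cores, and each piece of it is used at only one threshold. We obtain the following results.

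- On ultrametrics there is a $4/3$-approximation (Theorem 1).
- In every metric one can lose $4/3$ on lost revenue and opening cost, and $12$ on connection cost (Theorem 2).
- In every metric there is a randomized $1.57$-approximation (Theorem 3).
- The constant $4/3$ in the first two results is optimal relative to the LP. Under the Unique Games Conjecture it is NP-hard to improve (Theorem 4).

In contrast, the lot-sizing LP of [11] has gap $e/(e-1)$ even against fractional solutions with no holding cost (Theorem 5). Markets therefore reverse the order of the two relaxations. Without markets, the lot-sizing LP is integral and the facility location LP is not. With markets, the facility location LP has the strictly smaller gap. We do not determine the best overall ratio in general metrics; it lies between $1.463$ and $1.57$.

Section 2 treats ultrametrics, Section 3 gives the general construction, Section 4 derives the ratio $1.57$, and Section 5 proves the lower bounds.

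## 2 Ultrametrics - An Illustrative Example

**The LP.** For any metric we use the relaxation of [11]:

$$
\begin{aligned}
\text{minimize}\quad&\sum_k r_kz_k+\sum_i f_iy_i+\sum_{i,j}c(i,j)x_{ij}&&\text{(P)}\\
\text{subject to}\quad&\sum_i x_{ij}+z_{k(j)}=1,&&j\in\mathcal D,\\
&0\le x_{ij}\le y_i,\quad z_k\ge0,&&\text{for all } i,j,k.
\end{aligned}
$$

Fix a feasible solution, and call the three terms of its objective $L$, $F$ and $C$. The *mass* of a set $X$ of facilities is $y(X)=\sum_{i\in X}y_i$. Put $x_j=1-z_{k(j)}$. For $0<t\le x_j$, let $R_j(t)$ be the least radius of a ball around $j$ with mass at least $t$. This is a nondecreasing, left-continuous step function.

At *threshold* $\theta$ we select the markets with $1-z_k\ge\theta$. Their demand points form the set $S_\theta=\{j:x_j\ge\theta\}$, and we write $L(\theta)$ for the revenue lost.

**Lemma 1.** *We have $\int_0^1L(\theta)\,d\theta\le L$ and $\sum_j\int_0^{x_j}R_j(t)\,dt\le C$.*

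*Proof.* Market $k$ is rejected only for $\theta>1-z_k$. The integral of $R_j$ is the least cost of assigning $x_j$ units of $j$ subject to $x_{ij}\le y_i$. ∎

This is all that we use about lost revenue. For submodular penalties, give each demand point its own variable $z_j$, and let $L=\int_0^1\pi(\{j:z_j>t\})\,dt$ be the Lovász extension. The relaxation remains solvable in polynomial time, and Lemma 1 still holds. Hence Theorems 1–3 apply to that model too.

**A rounding algorithm.** Suppose that $c$ is an ultrametric. The sets of facilities in balls around demand points then form a laminar family $\mathcal L$. Solve (P), and draw $\theta$ uniformly from $(1/4,1]$. In every inclusion-minimal member of $\mathcal L$ of mass at least $\theta$, open a cheapest facility. Each $j\in S_\theta$ now has an open facility within distance $R_j(\theta)$.

**Analysis.** For $X\subseteq\mathcal F$, let $\nu_X(\theta)$ be the largest number of disjoint members of $\mathcal L$ that lie in $X$ and have mass at least $\theta$.

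**Lemma 2.** *For all $\eta>0$ and $X\subseteq\mathcal F$, we have $\int_\eta^{2\eta}\nu_X(\theta)\,d\theta\le y(X)/2$.*

*Proof.* The function $\nu_X$ is additive over the maximal members of $\mathcal L$ inside $X$. So we may assume $X\in\mathcal L$ and use induction on $|X|$. If $y(X)\le2\eta$, then $\nu_X(\theta)\le1$ for $\theta>\eta$, and the integral is $(y(X)-\eta)^+\le y(X)/2$.

Let $y(X)>2\eta$. Let $m_1\ge m_2\ge\cdots$ be the masses of the maximal members properly contained in $X$, padded with zeros. If $m_1\ge2\eta$, then $\nu_X$ is additive over these members on the whole range, and induction applies. Otherwise $\nu_X(\theta)=1+|\{l\ge2:m_l\ge\theta\}|$ on $(\eta,2\eta]$, and the integral equals

$$\max\{\eta,m_2\}+\sum_{l\ge3}(m_l-\eta)^+ .$$

If $m_2\le\eta$, this is $\eta\le y(X)/2$. If not, use $m_2\le(m_1+m_2)/2$ and $(m_l-\eta)^+\le m_l/2$. ∎

Let $X_\lambda=\{i:f_i>\lambda\}$. An opened facility of cost above $\lambda$ comes from a member of $\mathcal L$ inside $X_\lambda$, and these members are disjoint. So the opening cost is at most $\int_0^\infty\nu_{X_\lambda}(\theta)\,d\lambda$. By Lemma 2 with $\eta=1/4$ and $\eta=1/2$, its integral over $(1/4,1]$ is at most $\int_0^\infty y(X_\lambda)\,d\lambda=F$.

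Together with Lemma 1, this bounds the expected cost by $\frac43(L+F+C)$. The output changes only when $\theta$ passes some $x_j$ or the mass of a member of $\mathcal L$, so we can try all outputs.

**Theorem 1.** *Facility location with market selection on ultrametrics has a deterministic $4/3$-approximation algorithm, relative to (P).*

## 3 General LP-Rounding Framework

From now on $c$ is any metric. For a vector $u\ge0$ of fractional openings, let $V_j(u)$ be the least cost of assigning one unit of $j$ with at most $u_i$ going to each facility $i$. Capping the entries of $u$ at $1$ does not change $V_j(u)$.

We use the following result of Hajiaghayi, Mahdian and Mirrokni [7, Theorem 4.1]. *Given a feasible rational fractional solution of metric uncapacitated facility location, with opening cost $F'$ and connection cost $C'$, a deterministic polynomial-time algorithm finds a solution of cost at most $F'+(1+2/e)C'$.*

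Put $\beta=1.736>1+2/e$. Let ROUND$(\theta)$ apply this algorithm to a fractional solution for $S_\theta$ that minimizes $F'+\beta C'$. For every $u$, its opening and connection costs total at most

$$\sum_if_iu_i+\beta\sum_{j\in S_\theta}V_j(u).\tag{1}$$

It therefore suffices to exhibit a good vector $u$ for each threshold.

**Notation.** Replace each facility $i$ by an interval $(0,y_i]$ of points located at $i$. Let $\Omega$ be the disjoint union of these intervals, with length measure $y$. Order $\Omega$ by distance from $j$, breaking ties by facility index and then from left to right. Let $B_j(t)$ consist of the first $t$ units of mass.

Every set below is a finite union of half-open intervals, so nonempty sets have positive mass. For nonempty $X\subseteq\Omega$, let $\bar c(v,X)$ be the mean distance from $v$ to $X$. The triangle inequality gives

$$\bar c(v,X)\le c(v,v')+\bar c(v',X),\qquad c(v,v')\le\bar c(v,X)+\bar c(v',X).$$

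Finally, put $A_j(t)=\bar c(j,B_j(t))=\frac1t\int_0^tR_j$. This function is nondecreasing and at most $R_j(t)$.

**Cores.** Fix $\eta\in(0,1/2]$. Scan the demand points $j\in S_\eta$ in nondecreasing order of their *keys* $\kappa_j=R_j(\eta)+A_j(\eta)$. An existing core $K$ *blocks* $j$ if $\bar c(i,K)\le\kappa_j$ for some $i\in B_j(\eta)$. If no core blocks $j$, then $K=B_j(\eta)$ becomes a core, with key $\kappa_K=\kappa_j$. The following facts are immediate.

- (a) If $i\in K$, then $\bar c(i,K)\le\kappa_K$. Hence the cores are disjoint.
- (b) If $K'$ is created after $K$ and $i\in K'$, then $\bar c(i,K')\le\kappa_{K'}<\bar c(i,K)$.
- (c) Each $j\in S_\eta$ has a *home* core $K$, either its own or one that blocks it, with $\kappa_K\le\kappa_j$ and $\bar c(j,K)\le R_j(\eta)+\kappa_j$.

**Queues.** Assign each point $i\in\Omega$ outside the cores to a core $K$ that minimizes $\bar c(i,K)$, breaking ties in a fixed order. The points assigned to $K$, sorted by nondecreasing $\bar c(i,K)$, form its *queue*. Let $\theta\in(\eta,2\eta]$. If the queue has mass at least $\theta-\eta$, the facility at position $\theta-\eta$ is the *delegate* of $K$ at threshold $\theta$.

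We define fractional openings $h^\theta$ as follows. Each core contributes half a unit, spread uniformly over the core. Each core that has a delegate contributes another half unit, placed on the delegate.

**Lemma 3.** *For every facility $i$, we have $\int_\eta^{2\eta}h_i^\theta\,d\theta\le y_i/2$.*

*Proof.* Mass $m$ of facility $i$ in a core contributes $m/(2\eta)$ on a range of length $\eta$. Mass $m$ in a queue contributes $1/2$ on a set of thresholds of measure at most $m$. ∎

**Lemma 4.** *Let $\theta\in(\eta,2\eta]$, let $j\in S_\theta$ have home core $K$, and put $R=R_j(\theta)$ and $\mu=\bar c(j,K)$. Besides the half unit spread over $K$, the vector $h^\theta$ contains a second half unit whose mean distance from $j$ is at most $R+2\max\{R,\mu\}$.*

*Proof.* Put $B=B_j(\theta)$. Every $i\in B$ has $\bar c(i,K)\le R+\mu$.

Suppose that $B\setminus K$ lies in the queue of $K$. Its mass is at least $\theta-\eta$. So $K$ has a delegate $p$, and $\bar c(p,K)\le R+\mu$. Hence $c(j,p)\le R+2\mu$.

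Otherwise some $i\in B$ lies in another core $K'$ or in the queue of such a core, and we use the half unit spread over $K'$. If $i\in K'$ and $K'$ is older than $K$, then (a) and (c) give

$$\bar c(j,K')\le R+\kappa_{K'}\le R+\kappa_j\le3R.$$

In the remaining cases $\bar c(i,K')\le\bar c(i,K)$, by (b) or by the definition of the queues. Then $\bar c(j,K')\le2R+\mu$. ∎

**Theorem 2.** *In every metric, a deterministic polynomial-time algorithm finds a solution whose cost is at most $\frac43(L+F)+12C$ for every feasible solution of (P).*

*Proof.* Solve (P) with objective $\frac43(L+F)+12C$. Run ROUND$(\theta)$ for each distinct selection, and keep the best result.

For the analysis, use $\eta=1/4$ on $(1/4,1/2]$ and $\eta=1/2$ on $(1/2,1]$. In the notation of Lemma 4, fact (c) gives $\mu\le3R$. Thus $V_j(h^\theta)\le\frac12\cdot3R+\frac12\cdot7R=5R_j(\theta)$. By (1) and Lemmas 1 and 3, the average cost over $\theta\in(1/4,1]$ is at most $\frac43(L+F+5\beta C)$. Finally, $20\beta/3<12$. ∎

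## 4 A 1.57-Approximation Algorithm

The factor $12$ is too large for a good overall ratio, so we blend a small multiple of $h^\theta$ into the scaled solution. The gain comes from a dichotomy. If much of the home core of $j$ lies outside $B_j(\theta)$, that part alone replaces the mass that $j$ has lost. If not, the core is close to $j$, and then so is the second half unit.

**Lemma 5.** *Let $K=B_l(t)$ contain a point within distance $R$ of $j$, and let $N\subseteq\Omega$ be such that $K\cap N$ and $K\setminus N$ are nonempty. Then*

$$\bar c(j,K\setminus N)\le R+R_l(t)+A_l(t)+E,\qquad\text{where } E=\frac1t\int_{K\cap N}(c(i,j)-R)^+\,dy(i).$$

*Proof.* Put $\sigma=y(K\cap N)/t$, $m_1=\bar c(l,K\cap N)$ and $m_2=\bar c(l,K\setminus N)$. Then $A_l(t)=\sigma m_1+(1-\sigma)m_2$. Averaging the triangle inequality over $K\cap N$ gives $\sigma c(j,l)\le\sigma R+E+\sigma m_1$. We also have

$$(1-\sigma)c(j,l)\le(1-\sigma)(R+R_l(t)),\qquad m_2\le(1-\sigma)m_2+\sigma R_l(t).$$

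Add these three inequalities and use $\bar c(j,K\setminus N)\le c(j,l)+m_2$. ∎

**Lemma 6.** *Let $\theta\in(\eta,2\eta]$ and $u^\theta=\frac5{6\theta}y+\frac16h^\theta$. Every $j\in S_\theta$ satisfies $V_j(u^\theta)\le A_j(\theta)+\frac13R_j(\theta)$. If $\theta\le5x_j/6$, then also $V_j(u^\theta)\le A_j(6\theta/5)$.*

*Proof.* For the second claim, use the first term of $u^\theta$ on $B_j(6\theta/5)$.

For the first claim, write $B$, $R$ and $A$ for $B_j(\theta)$, $R_j(\theta)$ and $A_j(\theta)$. Put $\Phi=2R+A$, so that $2R\le\Phi\le3R$. The first term of $u^\theta$ supplies $5/6$ of a unit on $B$, at mean distance $A$. It suffices to find another $1/6$ of a unit at cost at most $\Phi/6$.

Let $K$ be the home core of $j$, and put $b=y(K\setminus B)/\eta$. If $b>0$, then $\bar c(j,K\setminus B)\le\Phi$. This follows from (c) when $b=1$, and from Lemma 5 with $N=B$ and $E=0$ when $b<1$. In all cases $\bar c(j,K)\le(1-b)R+b\Phi\le(1+2b)R$. Three separate supplies remain:

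1. On $K\cap B$, an amount $(1-b)/12$ at distance at most $R$.
2. On $K\setminus B$, an amount $b/12+5b\eta/(6\theta)\ge b/2$ at mean distance at most $\Phi$.
3. By Lemma 4, an amount $1/12$ at mean distance at most $(3+4b)R$.

If $b\ge1/5$, the first two suffice. Otherwise take all of the first, $b/2$ of the second and $(1-5b)/12$ of the third. Since $\Phi\ge2R$, the cost minus $\Phi/6$ is at most

$$\frac{R}{12}\bigl[-(1-b)+(1-5b)(1+4b)\bigr]=-\frac{5b^2R}{3}\le0.\qquad∎$$

**Clustered rounding.** We also need a procedure whose connection factor can be smaller than $\beta$. The procedure CLUSTER$(\theta)$ scans $S_\theta$ in nondecreasing order of $R_j(\theta)+A_j(\theta)$. It makes $B_j(\theta)$ a cluster if this set is disjoint from all earlier clusters. It then samples, independently, one uniform point in each cluster and a Poisson process of intensity $y/\theta$ outside the clusters. It opens the facilities that receive a point. The expected opening cost is at most $F/\theta$.

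**Lemma 7.** *For $j\in S_\theta$ and $s\in[\theta,x_j]$, put*

$$\Lambda(s)=2R_j(\theta)+A_j(\theta)+\frac1\theta\int_\theta^s\bigl(R_j(t)-R_j(\theta)\bigr)dt,$$

$$U(s)=\frac1\theta\int_0^sR_j(t)e^{-t/\theta}dt+e^{-s/\theta}\Lambda(s).$$

*The expected connection cost of $j$ under CLUSTER$(\theta)$ is at most $U(x_j)$.*

*Proof.* Let $s$ be the largest number in $[\theta,x_j]$ with $R_j(s)\le\Lambda(s)$. It exists by left-continuity. Almost everywhere on $(s,x_j]$ we have

$$\theta e^{t/\theta}U'(t)=2R_j(t)-R_j(\theta)-\Lambda(t)\ge0.$$

So it suffices to prove the bound $U(s)$.

Let $N=B_j(s)$. Some cluster $K=B_l(\theta)$ meets $B_j(\theta)$ and has $R_l(\theta)+A_l(\theta)\le R_j(\theta)+A_j(\theta)$. If $K\subseteq N$, then $N$ always receives a point. Otherwise, given that $N$ receives no point, the point of $K$ is uniform on $K\setminus N$. By Lemma 5, its expected distance from $j$ is then at most $\Lambda(s)$.

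Let $Z$ be the position of the first sampled point in the order of $j$. We have shown that the expected cost is at most $\mathbb E\,g(Z)$, where $g=R_j$ on $(0,s]$ and $g=\Lambda(s)$ beyond $s$. The function $g$ is nondecreasing. By independence and $1-w\le e^{-w}$, we have $\Pr[Z>t]\le e^{-t/\theta}$ for $t\le s$. Replacing $Z$ by an exponential variable of mean $\theta$ gives $U(s)$. ∎

### 4.1 Randomized Algorithm

Let $\theta_0=0.363$. Solve (P), and draw $\theta$ uniformly from $(\theta_0,1]$. Run CLUSTER$(\theta)$ with probability $7/12$, and ROUND$(\theta)$ with probability $5/12$.

**Analysis.** For $\theta\le2\theta_0$, we apply (1) to the vector $u^\theta$ of Lemma 6 with $\eta=\theta_0$. For larger $\theta$ we use $u^\theta=y/\theta$, for which $V_j(u^\theta)\le A_j(\theta)$. By Lemma 3, the opening terms of the expected cost integrate to at most

$$\Bigl[\ln\frac1{\theta_0}-\frac5{72}\Bigl(\ln2-\frac12\Bigr)\Bigr]F\le(1.01336-0.01341)F\le F.\tag{2}$$

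For the connection terms, fix $j$ with $x=x_j>\theta_0$. We bound $V_j(u^\theta)$ by $A_j(6\theta/5)$ whenever $\theta\le5x/6$. All our bounds are linear in $R_j$, and $R_j$ is a nonnegative combination of steps $\mathbf 1[t>q]$ with $0\le q<x$. For one step, the bound of Lemma 7 becomes

$$T=e^{-q/\theta}-e^{-x/\theta}+e^{-x/\theta}\cdot\begin{cases}3-q/\theta,&\theta>q,\\(x-q)/\theta,&\theta\le q,\end{cases}$$

and the bound on $V_j(u^\theta)$ becomes

$$W=\begin{cases}\bigl(1-\frac{5q}{6\theta}\bigr)^+,&\theta\le5x/6,\\[2pt](1-q/\theta)^++\frac13\mathbf 1[q<\theta\le2\theta_0],&\theta>5x/6.\end{cases}$$

**Lemma 8.** *For $\theta_0<x\le1$ and $0\le q<x$,*

$$J(q,x):=\int_{\theta_0}^x\Bigl(\frac7{12}T+\frac{5\beta}{12}W\Bigr)d\theta\le0.9996\,(x-q).$$

*Proof.* The numerical values below follow from the identities

$$\int_0^te^{-v/\tau}d\tau=te^{-v/t}-vE_1(v/t),\qquad\int_0^te^{-1/\tau}\frac{d\tau}\tau=E_1(1/t),$$

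and from these values of the exponential integral, which are accurate to $10^{-5}$:

| $w$ | $\theta_0$ | $5/6$ | $1$ | $6/5$ | $5/(6\theta_0)$ | $1/\theta_0$ |
|---|---|---|---|---|---|---|
| $E_1(w)$ | 0.76868 | 0.29255 | 0.21938 | 0.15841 | 0.03269 | 0.01787 |

*Case 1: $q=0$.* Here $T=1+2e^{-x/\theta}$, and

$$\int_{\theta_0}^xe^{-x/\theta}d\theta\le x\int_{\theta_0}^1e^{-1/\tau}d\tau<0.1433\,x.$$

Let $\lambda$ be the length of $(5x/6,x]\cap(\theta_0,2\theta_0]$. Then

$$J(0,x)\le1.3067\,(x-\theta_0)+0.1672\,x+0.2412\,\lambda.$$

If $x\ge12\theta_0/5$, then $\lambda=0$ and $x-\theta_0\le0.637x$, which gives $J<0.9996x$. Otherwise $x-\theta_0\le7x/12$ and $\lambda\le x/6$, which gives $J<0.97x$.

*Case 2: $q\ge\theta_0$.* Put $v=q/x\in[\theta_0,1)$ and substitute $\theta=x\tau$. The integrands are nonnegative, so we may extend the range of $\tau$ downward and drop the restriction $\theta\le2\theta_0$ in $W$. This gives $J\le xG(v)$, where $G=\frac7{12}G_1+\frac{5\beta}{12}G_2$ and

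$$G_1(v)=\int_{\theta_0}^1\bigl(e^{-v/\tau}-e^{-1/\tau}\bigr)d\tau+\int_v^1\Bigl(3-\frac v\tau\Bigr)e^{-1/\tau}d\tau+(1-v)\int_{\theta_0}^ve^{-1/\tau}\frac{d\tau}\tau,$$

$$G_2(v)=\frac56(1-v+v\ln v)+\int_{\max\{v,5/6\}}^1\Bigl(\frac43-\frac v\tau\Bigr)d\tau.$$

We claim that $G$ is convex on $[\theta_0,5/6]$ and on $[5/6,1]$. On each interval $vG_2''(v)\ge5/6$. With $m=1/v$, differentiation gives

$$vG_1''(v)=\bigl(e^{-v}-e^{-v/\theta_0}\bigr)-m(4-m)e^{-m}.$$

The term in parentheses first increases and then decreases in $v$, and it exceeds $0.3$ at both $v=\theta_0$ and $v=1$. The subtracted term decreases on $m\in[1,1/\theta_0]$, so it is at most $3/e$. Hence $vG_1''>-0.81$ and $vG''>-0.48+0.60>0$, which proves the claim.

It remains to check the endpoints:

| $v$ | $G_1(v)$ | $G_2(v)$ | $G(v)$ | $1-v$ |
|---|---|---|---|---|
| $\theta_0$ | $<0.5762$ | $<0.3804$ | $<0.612$ | $0.637$ |
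| $5/6$ | $<0.1787$ | $<0.0826$ | $<0.164$ | $1/6$ |
| $1$ | $0$ | $0$ | $0$ | $0$ |

Thus $G(v)\le0.99(1-v)$ on all of $[\theta_0,1]$.

*Case 3: $0<q<\theta_0$.* For $\theta>\theta_0$, both $T$ and $W$ are convex in $q\in[0,\theta_0]$. So this case follows from the cases $q=0$ and $q=\theta_0$. ∎

The step at $q$ contributes $x-q$ to $\int_0^xR_j$. By Lemmas 1 and 8 and by (2), the expected total cost is at most

$$\frac{L+F+0.9996\,C}{1-\theta_0}\le1.57\,(L+F+C).$$

To avoid a real-valued threshold, round $\theta$ up to the next point of a finite set that contains $1$, all $x_j$, all jump points of the functions $R_j$, and a grid of mesh $\varepsilon$. The selection and ROUND are unchanged, $F/\theta$ does not increase, and $T$ grows by a factor of at most $1+O(\varepsilon)$. For a small constant $\varepsilon$, the slack in Lemma 8 absorbs this.

**Theorem 3.** *Metric facility location with market selection has a randomized polynomial-time algorithm whose expected cost is at most $1.57$ times the optimal value of (P).*

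## 5 Lower Bounds

**Facility location.** Let $H$ be a graph on $n$ vertices with independence number $\alpha(H)$. For each vertex $v$, create a block of three locations $a_v,b_v,w_v$ at mutual distance $1/n$. Different blocks are at distance $2n$. This is an ultrametric. Place facilities of cost $1$ at $a_v$ and $b_v$.

One market, with revenue $2n$, has a demand point at every $w_v$. Each vertex $v$ also has a market, with revenue $1$. It has $2n^2$ demand points at $a_v$, and $2n^2$ demand points at $b_u$ for every neighbor $u$ of $v$.

**Lemma 9.** *Every integer solution costs at least $2n-\alpha(H)$. Some integer solution has $L+F=2n-\alpha(H)$ and $C=1$.*

*Proof.* A solution of cost below $2n$ selects the first market and opens a facility in every block. It also serves every selected vertex market at distance zero. Let $S$ be the set of selected vertices, and let $S'\subseteq S$ consist of those with a neighbor in $S$. Both $a_v$ and $b_v$ are open for $v\in S'$. So the cost is at least $(n+|S'|)+(n-|S|)$. This is at least $2n-\alpha(H)$, because $S\setminus S'$ is independent.

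Conversely, select the first market and a maximum independent set $I$. Open $a_v$ for $v\in I$, and $b_v$ for $v\notin I$. ∎

Khot and Regev [10] proved the following under the Unique Games Conjecture [9]: for every $\varepsilon>0$, it is NP-hard to distinguish $\alpha(H)\ge(1/2-\varepsilon)n$ from $\alpha(H)\le\varepsilon n$. A proof of the conjecture has recently been announced [15]; we keep it as an explicit hypothesis.

**Theorem 4.** *Fix constants $1\le\rho<4/3$ and $\gamma\ge1$. The following hold already on ultrametrics.*

1. *There is an instance, and a feasible solution of (P), such that every integer solution costs more than $\rho(L+F)+\gamma C$.*
2. *Under the Unique Games Conjecture, it is NP-hard to find a solution whose cost is at most $\rho(L+F)+\gamma C$ for every integer solution of (P).*

*Proof.* For the first part, let $H$ be complete. Open every facility to extent $1/2$, and reject every vertex market to extent $1/2$. Then $L+F=3n/2$ and $C=1$, while every integer solution costs at least $2n-1$. Take $n$ large.

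For the second part, choose $\varepsilon$ with $\rho(3/2+\varepsilon)<2-\varepsilon$. If $\alpha(H)\ge(1/2-\varepsilon)n$, the solution found costs at most $\rho(3/2+\varepsilon)n+\gamma$, by Lemma 9. If $\alpha(H)\le\varepsilon n$, it costs at least $(2-\varepsilon)n$. For large $n$ this distinguishes the two cases. ∎

Taking $\gamma=\rho$ shows that Theorem 1 is tight as well.

**Lot-sizing.** A short example shows that Theorem 2 has no analogue for single item lot-sizing. The LP of [11] for that model is (P) with periods as facilities. Serving a unit of demand in period $t$ from period $s\le t$ has a holding cost that is nonnegative and nonincreasing in $s$.

Take $N=n^2$ regular periods with ordering cost $1$. For each window $I$ of at most $n$ consecutive regular periods, insert a period $t_I$ after the last period of $I$ and before the next regular period. Its ordering cost is $N$. Serving $t_I$ from a period before the start of $I$ has holding cost $N$, and serving it from any other period $s\le t_I$ has holding cost $0$.

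Put $l_0=\lceil n/e\rceil$. For $l_0\le l\le n$, market $l$ has a unit demand in $t_I$ for every window $I$ of length $l$. Its revenue is $N/(l(l+1))$ if $l<n$, and $N$ if $l=n$.

A solution of cost below $N$ selects market $n$, and it places an order in every window of every selected market. If $l$ is its smallest selected market, it costs at least

$$\lfloor N/l\rfloor+N(1/l_0-1/l)\ge N/l_0-1=(e-o(1))\,n.$$

The LP can open each regular period to extent $1/n$ and set $z_l=1-l/n$. It then pays no holding cost, and its total cost is

$$\frac N{l_0}-\frac Nn\sum_{l=l_0}^{n-1}\frac1{l+1}=(e-1+o(1))\,n.$$

Together with the upper bound of [11], this proves our last result.

**Theorem 5.** *The LP for single item lot-sizing with market selection, with the general holding costs of [11], has integrality gap exactly $e/(e-1)$. The gap is approached by fractional solutions with zero holding cost.*
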